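# The Breakdown Time of Gram-Gauss-Newton: A Network of Width $M$ Survives $M^2$ Adversarial Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for mini-batch training of wide neural networks usually assume that batches arrive cyclically or at random. We ask how long an adversary must control their order to cause lasting damage. For the Gram-Gauss-Newton (GGN) method on two-layer networks of width $M$, the answer is $M^2$ steps, and the exponent is sharp. After any $M^2/\mathrm{poly}(n,1/\lambda_0)$ adaptively chosen batches, ordinary training still reaches zero loss and approximately recovers the neural tangent kernel (NTK) predictor. Here $n$ is the sample size and $\lambda_0$ is the least eigenvalue of the kernel. Conversely, for a smoothed ReLU, any data set with a constant feature can be enlarged by $O(\log M)$ examples, at little cost in $\lambda_0$, so that one fixed list of $M^{2+\gamma}$ steps is fatal, for any given $\gamma>0$. After this list, training converges to a local minimum at which the network is constant on the original data. Both results also hold for stochastic gradient descent.

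## 1 Introduction

The Gram-Gauss-Newton method of Cai et al. (2019) trains a network by solving, at each step, the tangent kernel regression problem on one mini-batch. Its authors observed that on a wide network this resembles the block Gauss-Seidel method. They proved linear convergence when a fixed partition of the data is visited cyclically, by analyzing the iteration matrix of one epoch.

The algorithm itself does not say how batches are fetched, and one might expect this not to matter. For a linear model, each step is an orthogonal projection onto a set containing all interpolants. No step increases the distance to a solution, and no finite run of badly chosen batches changes the limit of subsequent cyclic training. A wide network is almost linear. However, its small deviations from linearity can accumulate, which leads to the following question:

> *How many badly ordered batches does it take to break the training of a wide network?*

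We show that the answer is the square of the width.

* **Fewer than $M^2$ steps are harmless** (Theorem 1). An adversary who sees the weights may choose the first $M^2/\mathrm{poly}(n,1/\lambda_0)$ batches. Training then still converges to zero loss, and approximately to the NTK predictor.
* **Slightly more than $M^2$ steps can be fatal** (Theorem 2). A deterministic list of $M^{2+\gamma}$ steps on $O(\log M)$ extra examples switches off every neuron on every original example. Cyclic or reshuffled training never recovers. The enlarged data set satisfies the hypotheses of Theorem 1, so it is the order that causes the failure.

The usual NTK argument does not locate this threshold. It confines the weights to a ball of radius $o(\sqrt M)$, while $T$ steps with square-summable lengths can cover a distance $\sqrt T$. It therefore stops at $T\approx M$. To reach $M^2$, we show that the random output signs cancel uniformly over everything the adversary can do. For the converse, we make GGN go around a loop about $M$ times while dissipating almost nothing. Each turn displaces the neurons by about $1/M$.

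### 1.1 Related Works

Cai et al. (2019) require width $\Omega(\mu^2n^{18}/\lambda_0^{16})$ for the cyclic order, where $\mu$ is the condition number of an eigenbasis of the iteration matrix. Other analyses of second-order training of wide networks include Zhang et al. (2019), van den Brand et al. (2021), Cayci (2024) and Riedl et al. (2026). Stochastic gradient descent (SGD) with random sampling is treated by Allen-Zhu et al. (2019) and Oymak and Soltanolkotabi (2019).

Shumailov et al. (2021) showed experimentally that reordering or repeating examples can disrupt training. The closest theoretical work we know is Section 4 of arXiv:2612.41547, on straight-through SGD. It bounds the length of an arbitrary zigzag between hyperplanes and shows that this length can be exponential in $n$ even for well-conditioned hyperplanes. Its width guarantee is accordingly exponential for adversarial orders and polynomial for random ones. We know of no earlier result that determines how many adversarial steps a given width tolerates, or that proves the order can lead from the NTK regime to a spurious local minimum.

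Several ideas in our proofs have precedents. Arbitrary products of projections are studied by Kirchheim et al. (2009) and Güntürk and Thao (2019). Turning a vector by many almost lossless projections is central to Kopecká and Paszkiewicz (2017). Our loop uses recursive folding, as in Mairal and Yu (2012) and Telgarsky (2016). That the kernel moves at speed $1/M$ along gradient flow was found by Huang and Yau (2020) and Dyer and Gur-Ari (2020). We need a version that is uniform over schedules. Fast loops are known to generate motion along Lie brackets (Sussmann and Liu, 1991), and such brackets have been used to describe order effects in training (Dherin, 2023; Sweeney, 2026).

## 2 Mini-batch GGN as a Projection Method

Given data $(x_i,y_i)_{i=1}^n$, we minimize $\mathcal L(w)=\frac12\sum_i(f(w,x_i)-y_i)^2$. At the iterate $w_t$, let $R_t\in\mathbb R^n$ be the residual vector, $J_t$ its Jacobian and $G_t=J_tJ_t^\top$ the Gram matrix. A subscript $B$ restricts these to a batch. The GGN step on the batch $B=B_t$, with hyper-parameters $\lambda,\alpha\ge0$, is

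$$w_{t+1}=w_t+J_t^\top c_t,\qquad c_{t,B}=-(\lambda G_{t,B}+\alpha I)^{-1}R_{t,B},\qquad c_t=0\text{ outside }B. \tag{1}$$

We use the pseudo-inverse if the matrix is singular. Plain GGN has $(\lambda,\alpha)=(1,0)$, and $\lambda=0$ gives SGD with learning rate $1/\alpha$. We always assume that the steps are *stable*, meaning $G_{t,B}\preceq\lambda G_{t,B}+\alpha I$. This holds if $\lambda\ge1$ or $\alpha\ge\|G_{t,B}\|$.

Put $s_t=\|w_{t+1}-w_t\|$ and $\|R\|_{G^{-1}}^2=R^\top G^{-1}R$. Stability gives $R_t\cdot c_t\le-s_t^2$. For invertible $G_t$, the linearized residual therefore satisfies

$$\|R_t+G_tc_t\|^2_{G_t^{-1}}\le\|R_t\|^2_{G_t^{-1}}-s_t^2. \tag{2}$$

So a step of length $s$ dissipates energy $s^2$, and the adversary has a bounded supply of energy.

We also use the following identity for a positive definite $G$:

$$\rho^+=\rho+G\xi\quad\Longrightarrow\quad\|\rho^+\|_{G^{-1}}^2-\|\rho\|_{G^{-1}}^2=2\rho^+\!\cdot\xi-\xi^\top G\xi. \tag{3}$$

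If $\xi$ is supported on $B$, the right side is at most $\|\rho_B^+\|^2/\lambda_{\min}(G)$. Applied to the difference of two residual paths, (3) shows that Gauss-Seidel tracks any path that uses the same batches and has small residuals on them. The errors add in squares.

## 3 The Breakdown Time of the Gram-Gauss-Newton Method

### 3.1 Convergence after an Adversarial Prefix

**Neural network structure.** We work in the model of Cai et al. (2019),

$$f(w,x)=\frac1{\sqrt M}\sum_{r=1}^Ma_r\sigma(w_r\cdot x).$$

The $w_r$ are initialized as independent standard Gaussian vectors and are trained. The $a_r$ are independent uniform signs and stay fixed. Inputs and labels have size $O(1)$.

**Assumption 1 (Positive kernel).** The matrix $\mathbf K=\mathbb E\,G_0$ satisfies $\mathbf K\succeq\lambda_0I$ for some $\lambda_0\in(0,1]$.

**Assumption 2 (Smoothness).** The derivatives $\sigma',\sigma'',\sigma'''$ exist and are bounded.

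Assumption 2 asks for one more derivative than Cai et al. do. Call a schedule *$(T,\tau)$-regular* if, after $T$ arbitrary batches, every $\tau$ consecutive batches cover the data. Cyclic training and random reshuffling have $\tau\le2n$.

**Theorem 1 (Fewer than $M^2$ steps are harmless).** *Let Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and a test input $x_0$ of size $O(1)$, and put $S=n(2+\lambda+\alpha)/(\lambda_0\delta)$. There is a constant $C$, depending only on $\sigma$ and the scale of the data, such that if*

$$\varepsilon:=S^C\Big(\frac{\sqrt T+\tau}{M}+\frac1{\sqrt M}\Big)\le1,$$

*then with probability at least $1-\delta$ the following hold simultaneously for all $(T,\tau)$-regular schedules.*

1. *At all times, every neuron is within $\varepsilon$ of its initial value and $G_t\succeq\lambda_0I/2$.*
2. *For all $j\ge0$, $\ \|R_{T+j\tau}\|\le S^C\big(1-1/(S^C\tau)\big)^j$.*
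3. *The weights converge to some $w_\infty$. If $k_0=J_0\nabla_wf(w_0,x_0)$, then*
$$\big|f(w_\infty,x_0)-\big(f(w_0,x_0)-k_0^\top G_0^{-1}R_0\big)\big|\le\varepsilon.$$

The inner bracket in item 3 is the NTK regression predictor. Since the event does not depend on the schedule, the batches may be chosen adaptively. Taking $T=0$ shows that width linear in the revisiting time $\tau$ suffices, with no assumption on an iteration matrix.

### 3.2 A Fatal Prefix

A *smoothed ReLU* is a convex $C^\infty$ function that equals $u$ for $u\ge-1$ and is constant for $u\le-2$. It satisfies Assumption 2.

**Theorem 2 ($M^{2+\gamma}$ steps can be fatal).** *Fix a smoothed ReLU $\sigma$, a number $\gamma\in(0,1)$, and hyper-parameters with $\lambda\ge1$ or $\alpha\ge2$. Let $M$ be sufficiently large. Take any data set of size $n\le M$ that satisfies Assumption 1 and has inputs of the form $x_i=(x_i',1)$. Pad the inputs with $O(\log M)$ zero coordinates.*

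*There are $O(\log M)$ extra examples with bounded inputs and labels, and a list of at most $M^{2+\gamma}$ of them with repetitions, depending only on $M,\sigma,\gamma$, such that:*

1. *The kernel of the enlarged data set has least eigenvalue $\Omega(\min\{\lambda_0,(\log M)^{-O(1)}\})$.*
2. *With probability $1-O(1/\log M)$, the following holds. Run (1) along the list with batch size one, and continue with any $(0,\tau)$-regular schedule on the enlarged data set, where $\tau\le M^{1/3}$. Then the weights converge to a local minimum of the loss at which the network takes the same value on all $n$ original inputs.*

The limiting loss is thus at least $\frac12\sum_i(y_i-\bar y)^2$, the loss of the best constant predictor. On the other hand, once $M$ exceeds a suitable power of $n/\lambda_0$, Theorem 1 shows that every prefix of length $M^{2-\gamma}$ on the same enlarged data set is harmless. The exponent $2$ cannot be improved in either theorem.

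**Proof sketch for Theorems 1 and 2.** A step moves neuron $r$ by $a_rM^{-1/2}$ times a vector field common to all neurons. Summation by parts splits the total motion into an oscillation of size $M^{-1/2}$ and a drift of size $\ell/M$, where $\ell=\sum_ts_t$. The drift does not depend on $a_r$. The signs therefore keep cancelling, and the Gram matrix moves at speed $1/M$. Then (2) gives $\ell\lesssim\sqrt T$, so the drift is negligible for $T\ll M^2$.

For the converse, we build a closed residual path along which each current batch has almost zero residual. It takes about $M^{1+\gamma/2}$ steps. By (3), one turn adds only about $1/M$ to the squared tracking error, so GGN follows it for about $M$ turns. The neurons then drift by a constant amount. Repeating this in $O(\log M)$ orthogonal subspaces makes every neuron's weight on the constant feature very negative. The complete proofs are in the appendix. ∎

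## 4 Conclusion and Discussions

Mini-batch GGN and SGD tolerate about $M^2$ adversarially ordered steps, and in general no more. The exponent has two sources: the network changes only over a path of length $M$, and dissipation limits $T$ steps to a path of length $\sqrt T$.

Theorem 2 is a worst-case statement and does not give a practical attack. It uses designed extra examples and an activation with both a linear piece and a flat piece. We do not know whether typical data admit a fatal prefix without extra examples, or whether the linear dependence on $\tau$ in Theorem 1 is needed for the loss to converge.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- J. van den Brand, B. Peng, Z. Song, O. Weinstein. Training (overparametrized) neural networks in near-linear time. ITCS, 2021.
- T. Cai, R. Gao, J. Hou, S. Chen, D. Wang, D. He, Z. Zhang, L. Wang. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.
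- S. Cayci. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031, 2024.
- B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. Preprint, 2023.
- E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.
- C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space. arXiv:1901.07516, 2019.
- J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.
- B. Kirchheim, E. Kopecká, S. Müller. Do projections stay close together? J. Math. Anal. Appl. 350, 859–871, 2009.
- E. Kopecká, A. Paszkiewicz. Strange products of projections. Israel J. Math. 219, 2017.
- J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
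- K. Riedl, K. Spiliopoulos, J. Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352, 2026.
- I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. A. Erdogdu, R. Anderson. Manipulating SGD with data ordering attacks. arXiv:2104.09667, 2021.
- H. J. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. CDC, 1991.
- J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. NeurIPS, 2019.
- What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

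## A Preparations for the Proofs

**Notations.** We write $\langle\cdot\rangle$ for the average over neurons and $w_r^0$ for the initial value of neuron $r$. For vector fields $V,W$, the derivative of $V$ along $W$ is $(\nabla V)W$. Since $\sigma'$ and $\sigma''$ are bounded, each step moves each neuron by $O(\sqrt{n/M}\,\|c_t\|)$, and

$$\|R_{t+1}-R_t-G_tc_t\|=O(\sqrt{n/M}\,s_t^2),\qquad\|G_{t+1}-G_t\|=O(ns_t/\sqrt M). \tag{4}$$

Let $Y_1,\dots,Y_k$ be vector fields whose sup norms and Lipschitz constants are $O(1)$. A *drift* is a finite composition of maps $\mathrm{id}+\sum_jb_jY_j$. Its *mass* is the sum of $\|b\|_1$ over all factors. Drifts of mass at most $1$ are stable under errors: errors inserted between the factors change the final point by at most a constant times the sum of their norms.

**Lemma 1 (Uniform cancellation of signs).** *Fix points $z_1,\dots,z_M$ and a function $\psi$ whose sup norm and Lipschitz constant are $O(1)$. Then*

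$$\mathbb E_a\sup_\Phi\big|\langle a_r\psi(\Phi(z_r))\rangle\big|=O(k/\sqrt M),$$

*where $\Phi$ ranges over drifts of mass at most $1$.*

*Proof.* Let $u\in(0,1)$. Group the factors of $\Phi$ into $O(1/u)$ consecutive blocks, each consisting of a single factor or having mass at most $2u$. Merge each block of the second kind into one factor by adding coefficients. The error is of the order of the squared mass of the block, hence $O(u)$ in total. Then round all coefficients toward zero to multiples of $u^2/k$, at another total cost $O(u)$. This gives an $O(u)$-net in the sup norm of log-cardinality $O((k/u)\log(2k/u))$.

The process has sub-Gaussian increments for the metric $O(\|\Phi-\Phi'\|_\infty/\sqrt M)$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) bounds its expected oscillation by a constant times the integral of the square root of the log covering number. That integral is $O(M^{-1/2})\int_0^1\sqrt{(k/u)\log(2k/u)}\,du=O(k/\sqrt M)$. The term at $\Phi=\mathrm{id}$ has expected size $O(M^{-1/2})$. ∎

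**Lemma 2 (Energy bound).** *There is an absolute constant $C_0$ with the following property. Consider an initial segment of a $(T,\tau)$-regular run, and let $P\ge\max\{2,n,\lambda,\alpha,\|R_0\|\}$. Suppose that on this segment*

$$P^{-1}I\preceq G_t\preceq PI,\qquad\|G_{t+1}-G_t\|\le\Lambda s_t,\qquad\|R_{t+1}-R_t-G_tc_t\|\le P^{-C_0}s_t^2,$$

*where $\Lambda(\sqrt T+\tau)\le P^{-C_0}$. Then on this segment*

$$\|R_t\|\le P^{C_0},\quad\sum s_t^2\le P^{C_0},\quad\sum s_t\le P^{C_0}(\sqrt T+\tau),\quad\|R_{T+j\tau}\|\le P^{C_0}\Big(1-\frac1{P^{C_0}\tau}\Big)^j.$$

*Proof.* Put $E_t=\|R_t\|^2_{G_t^{-1}}$, so $E_0\le P^3$. Suppose $E_t\le4P^3$. By (2), $s_t^2\le E_t$, and the remainder bound gives $\|R_{t+1}\|^2_{G_t^{-1}}\le E_t-\frac34s_t^2$. Also $G_{t+1}^{-1}\preceq(1+P\Lambda s_t)G_t^{-1}$. Hence

$$E_{t+1}\le E_t-\tfrac34s_t^2+P\Lambda s_tE_t\le(1+4P^5\Lambda^2)E_t-\tfrac12s_t^2. \tag{5}$$

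Over $T$ steps, or over $\tau$ steps, the growth factors multiply to at most $2$. Thus the prefix has $E_t\le2P^3$, $\sum s_t^2=O(P^3)$ and $\sum s_t=O(\sqrt{P^3T})$.

Consider a later window of $\tau$ steps with initial energy $E\le2P^3$, final energy $E'$ and $Q=\sum s_t^2$. Both $\|R_{t,B_t}\|$ and $\|R_{t+1}-R_t\|$ are at most $P^{O(1)}s_t$. Every example occurs in the window, so $E\le P^{O(1)}(\sum s_t)^2\le P^{O(1)}\tau Q$. Summing (5),

$$E'\le E-Q/2+P^{O(1)}\Lambda^2\tau^2Q\le E-Q/4\le\big(1-P^{-O(1)}/\tau\big)E.$$

The path length of the window is at most $\sqrt{\tau Q}\le P^{O(1)}\tau Q/\sqrt E\le P^{O(1)}\tau(\sqrt E-\sqrt{E'})$, which telescopes. An incomplete last window is bounded like the prefix. The exponents $O(1)$ do not depend on $C_0$, so a large $C_0$ works. ∎

## B Proof of Theorem 1

**Proof idea.** We use Lemma 1 to obtain $\Lambda=S^{O(1)}/M$ in Lemma 2, improving on (4).

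**Formal proof.** Exponents $O(1)$ below do not depend on $C$. Put $\varepsilon_0=(\sqrt T+\tau)/M+M^{-1/2}\le S^{-C}$. For $0\le i\le n$, define the field $X_i(z)=\sigma'(z\cdot x_i)x_i$. Then $G_{ij}=\langle X_i\cdot X_j\rangle$, and we use this notation also for $i=0$. Let $U_c=\sum_{i\ge1}c_iX_i$ and $A_t=\sum_{u<t}c_u$. A step is

$$w_r\mapsto w_r+a_rM^{-1/2}U_{c_t}(w_r).$$

Use drifts generated by the $n^2$ fields $(\nabla X_i)X_j$, and the $O(n^3)$ functions $\psi_{ijk}=\nabla(X_i\cdot X_j)\cdot X_k$. We have $\mathbb E\|R_0\|^2=O(n)$ and $\mathbb E\|G_0-\mathbf K\|_F^2=O(n^2/M)$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,

$$\|R_0\|\le S^{O(1)},\qquad G_0\succeq\tfrac34\lambda_0I,\qquad\max_{i,j,k}\sup_\Phi|\langle a_r\psi_{ijk}(\Phi(w_r^0))\rangle|\le S^{O(1)}/\sqrt M. \tag{6}$$

The rest is deterministic. Choose $P=S^{O(1)}$ larger than $n,\lambda,\alpha,\|R_0\|,2/\lambda_0$ and $\sup_w\|G(w)\|$. We prove by induction on time that $G_t\succeq\lambda_0I/2$, that $\|A_t\|\le P^{C_0+3}$, and that the conclusions of Lemma 2 hold.

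Assume this up to some time and take one more step. Stability gives $\|c_t\|\le2\|R_t\|/\lambda_0$. On the extended segment we therefore have $\|A_t\|,\|c_t\|\le S^{O(1)}$ and $\sum\|c_t\|\le S^{O(1)}(\sqrt T+\tau)$.

*The neurons.* Let $\tilde w_r=w_r-a_rM^{-1/2}U_{A_t}(w_r)$. By Taylor's formula and $a_r^2=1$, one step changes $\tilde w_r$ by

$$-\frac{a_r}{\sqrt M}\big[U_{A_{t+1}}(w_r^+)-U_{A_{t+1}}(w_r)\big]=-\frac1M\big((\nabla U_{A_{t+1}})U_{c_t}\big)(\tilde w_r)+O\Big(\frac{S^{O(1)}\|c_t\|}{M^{3/2}}\Big).$$

The main terms compose to a drift $\Phi_t$, common to all neurons, of mass at most $S^{O(1)}\varepsilon_0\le1$. Summing the errors gives

$$\|w_r-\Phi_t(w_r^0)\|\le S^{O(1)}/\sqrt M. \tag{7}$$

So each neuron, and each entry $G_{ij}$, has moved by at most $S^{O(1)}\varepsilon_0$. For large $C$ this gives $G_t\succeq\lambda_0I/2$.

*The Gram matrix.* One step changes $G_{ij}$ by

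$$M^{-1/2}\sum_kc_{t,k}\langle a_r\psi_{ijk}(w_r)\rangle+O(n\|c_t\|^2/M).$$

By (6) and (7), this is at most $S^{O(1)}s_t/M$ in absolute value. Together with the first bound in (4), this lets us apply Lemma 2 on the extended segment with $\Lambda=S^{O(1)}/M$.

*The outputs.* Summation by parts gives $\sum_{u<t}G_uc_u=G_tA_t-\sum_{u<t}(G_{u+1}-G_u)A_{u+1}$, also in row $0$. The Taylor remainders sum to at most $S^{O(1)}/\sqrt M$. Hence

$$f(w_t,x_i)-f(w_0,x_i)=\sum_{j\ge1}G_{0,ij}A_{t,j}+O(S^{O(1)}\varepsilon_0),\qquad0\le i\le n. \tag{8}$$

In particular $\|A_t\|\le P(\|R_t\|+\|R_0\|+1)\le P^{C_0+3}$. This closes the induction and proves items 1 and 2.

The path has finite length, so the weights converge. Since $R_t\to0$, rows $1,\dots,n$ of (8) give $A_\infty=-G_0^{-1}R_0+O(S^{O(1)}\varepsilon_0)$. Row $0$ then gives item 3. ∎

## C Proof of Theorem 2

**Some additional notations.** Fix an odd integer $\kappa>16$ with $\kappa\le(\kappa/16)^{1+\gamma/2}$. We will choose a small constant $\eta$ and then a large constant $C_*$. Put

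$$p=\lceil C_*\log M\rceil,\qquad H=p^2,\qquad\vartheta=H/\sqrt M.$$

Let $L$ be the least integer with $(16/\kappa)^L\le\vartheta^2$, and put $N=\kappa^L$. Then $L<p$ and $N=O(\vartheta^{-2-\gamma})$. Constants $c>0$ and $O(\cdot)$ do not depend on $M,\eta,C_*,\lambda,\alpha$. The symbol $o(1)$ refers to $M\to\infty$.

**The extra examples.** Let $i\in\{1,2,3\}$ and $|j|\le(\kappa-1)/2$. Take the following orthonormal vectors.

* The *shared* vectors are $e_{ik}$ for $2\le k\le p+1$ and $g_{ikj}$ for $2\le k\le p$.
* Each of $p$ *gadgets* has its own vectors $v,\ e_{i1},\ g_{i1j},\ g$. We usually omit the gadget index $\nu$.

They span a space $\mathcal H$ of dimension $O(p)$. Identify $\mathcal H$ with the span of the constant coordinate and the padding coordinates, in such a way that the constant coordinate is $\bar e=p^{-1/2}\sum_\nu e_{11}^{(\nu)}$. Each extra example has a *direction*:

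| Example | Direction | Label |
|---|---|---|
| driver $i$ (three per gadget) | $x_i=v+e_{i1}$ | $0$ |
| pin of level $k\le p$ (shared if $k\ge2$) | $x_{ikj}=e_{ik}+(-1)^je_{i,k+1}+g_{ikj}$ | $0$ |
| reset (shared) | $e_{ik}$, $\ 2\le k\le p+1$ | $0$ |
| loader (one per gadget) | $\Theta+g$ | $\lVert\Theta+g\rVert^2$ |

From now on $x_l$ denotes the direction of the extra example $l$. The vector $\Theta$, defined after Lemma 4, has norm $O(1)$ and lies in the span of the gadget's drivers and pins, including the shared pins.

The inputs of drivers 1 and 2 equal their directions. All other extra examples are *small*: their inputs are $x_l/H$. We analyze the process with $\sigma$ replaced by the identity on small examples, and check at the end that this changes nothing. Write $\sigma_l$ for the activation of example $l$.

Let $\theta$ be the $\mathcal H$-component of $\vartheta^{-1}\langle a_rw_r\rangle$. For a small example, let $F_l=\theta\cdot x_l-y_l$ be its residual. For drivers 1 and 2, let $F_l$ be the residual divided by $H$. The step (1) on example $l$ becomes

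$$w_r\mapsto w_r+\vartheta a_rb\,\sigma_l'(w_r\cdot x_l)x_l,\qquad b=-\frac{\omega F_l}{\|x_l\|^2\langle\sigma_l'^2\rangle},\qquad\omega=\frac{G_{ll}}{\lambda G_{ll}+\alpha}. \tag{9}$$

It moves $\theta$ by $b\langle\sigma'_l\rangle x_l$. In all steps of the list, $cp^{-4}\le G_{ll}\le2$, so $p^{-5}\le\omega\le1$ for large $M$.

**Lemma 3 (Conditioning).** *(a) The Gram matrix of the directions of one gadget's drivers and pins, including the shared pins, has spectrum in $[c,O(1)]$. (b) If $\langle\sigma_l'\rangle\ge1/2$ for all extra examples, their network Gram matrix is at least $p^{-O(1)}I$. (c) Item 1 of Theorem 2 holds.*

*Proof.* (a) In a linear combination of these directions, the $g_{ikj}$-coordinates give the pin coefficients. The $e_{i1}$-coordinates then give the driver coefficients. This recovery map has norm $O(1)$. The upper bound holds because each row of the Gram matrix has $O(1)$ nonzero entries.

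(b) In a combination of all directions, recover first the loader coefficients, then the pins, and then the drivers and resets. Each stage loses a factor $p^{O(1)}$. Now use Jensen's inequality, $\langle\|\sum c_l\sigma_l'x_l\|^2\rangle\ge\|\sum c_l\langle\sigma'_l\rangle x_l\|^2$, and account for the scaling by $H$. The same argument applies to the expected Gram matrix, because $\mathbb E\sigma'\ge1/2$ at every input.

(c) Let $o=p^{-1/2}\sum_\nu\big(\sum_ie_{i1}-v-\sum_{i,j}g_{i1j}\big)^{(\nu)}$. It has norm $O(1)$, is orthogonal to every direction, and satisfies $o\cdot\bar e=1$. So if $y$ is a combination of original inputs and $y'$ is a combination of directions, then $\|y\|=O(\|y+y'\|)$, and hence $\|y'\|=O(\|y+y'\|)$. Apply this inside the expectation defining $\mathbf K$, and use Assumption 1 and (b). ∎

### C.1 A Loop That Dissipates Almost Nothing

Fix a gadget. Let $z_r$ be the projection of $w_r$ on $\mathrm{span}(v,e_{11},e_{21},e_{31})$. We measure configurations $z=(z_r)_r$ in the norm $\max_r\|z_r\|$. The six *basic fields* are $X_i(z)=\sigma_i'(z\cdot x_i)x_i$ and the constant fields $e_{i1}$. Put

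$$m_i=\langle\sigma_i'\rangle,\qquad\Gamma_{il}=\frac{\langle X_i\cdot X_l\rangle}{m_im_l}\qquad(i,l\le3).$$

Define $m^\infty,\Gamma^\infty$ in the same way with Gaussian expectations in place of averages.

The *active* examples are the three drivers and the pins of level at most $L$. Let $\mathcal G=\mathcal G(\Gamma)$ be the Gram matrix of their directions, with the driver block replaced by $\Gamma$. The replacement adds the Gram matrix of the centered fields $X_i/m_i-x_i$. So Lemma 3(a) gives $cI\preceq\mathcal G\preceq O(1)I$ whenever $m_i\ge1/2$.

**Lemma 4 (Reference loop).** *For bounded $\Gamma$, put $h=(\Gamma_{23},-\Gamma_{13},\Gamma_{12})$. There is a closed path $R^*$ of vectors indexed by the active examples. It consists of six strokes, with drivers $i=1,2,3,1,2,3$, and each stroke has $N$ pieces. Each piece has a batch $B$, independent of $\Gamma$, containing driver $i$ and one pin $x_{ikj}$ of each level $k\le L$. Moreover:*

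*(a) $R^*$ is bounded and Lipschitz in $\Gamma$, uniformly in $L$.*

*(b) On each piece $R^*$ changes by $\mathcal G\Delta^*$, where $\Delta^*$ is supported on $B$. Its driver entry is $2h_i/N$ in the first three strokes and $-2h_i/N$ in the last three.*

*(c) With $R^*$ evaluated at the ends of the pieces, $\sum_{\rm pieces}(\|\Delta^*\|^2+\|R^*_B\|^2)=O(\vartheta^2)$.*

*Proof.* For $\varphi\in[-1,1]$, let $\chi_j(\varphi)$ be $\kappa\varphi-2j$ clipped to $[-1,1]$. Call $\{|\kappa\varphi-2j|\le1\}$ *cell $j$*. Then $\sum_j\chi_j(\varphi)=\kappa\varphi$. The tent map $\mathsf T(\varphi)=\sum_j(-1)^j\chi_j(\varphi)$ equals $(-1)^j\chi_j(\varphi)$ on cell $j$, because $\kappa$ is odd and the remaining terms cancel.

Given $(\varphi_1,\varphi_2,\varphi_3)\in[-1,1]^3$, let $\varphi_{ik}=\mathsf T^{k-1}(\varphi_i)$ and

$$d_{i0}=h_i,\qquad d_{i1}=-\Gamma_{ii}h_i,\qquad d_{i,k+1}=-3d_{ik}-d_{i,k-1}.$$

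The numbers $d_{ik}$ and their derivatives in $\Gamma$ are $O(4^k)$. Define $R^*=\mathcal GA^*-y^*$, where

$$A^*_i=h_i\varphi_i,\quad A^*_{ikj}=\kappa^{-k}d_{ik}\chi_j(\varphi_{ik}),\quad y^*_i=0,\quad y^*_{ikj}=2j\kappa^{-k}(d_{ik}+d_{i,k-1}).$$

The entries decay geometrically in $k$, which proves (a).

The $e_{ik}$-coordinate of $\sum_lA^*_lx_l$ is $\kappa^{1-k}(d_{ik}1_{k\le L}+d_{i,k-1})\varphi_{ik}$ for $k\le L+1$. Therefore, if $\varphi_{ik}$ lies in cell $j$,

$$R^*_{ikj}=\kappa^{-k}\chi_j(\varphi_{ik})\big(d_{i,k-1}+3d_{ik}+d_{i,k+1}1_{k<L}\big).$$

This is zero for $k<L$ and $O((4/\kappa)^L)$ for $k=L$. For a driver, $R^*_i=\sum_{l\ne i}\Gamma_{il}h_l\varphi_l$.

Start at $(-1,-1,-1)$. Raise $\varphi_1,\varphi_2,\varphi_3$ to $1$ in turn, then lower them in the same order. While $\varphi_1$ moves we have $\varphi_2=\varphi_3$. While $\varphi_2$ moves we have $\varphi_1=-\varphi_3$. While $\varphi_3$ moves we have $\varphi_1=\varphi_2$. In each case the choice of $h$ gives $R_i^*=0$ for the moving driver.

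Cut each stroke into $\kappa^L$ equal pieces. On a piece, each $\varphi_{ik}$ with $k\le L$ is affine and stays in one cell. These cells define $B$. The increment $\Delta^*$ of $A^*$ is supported on $B$, with entries $\pm2d_{ik}\kappa^{-L}$ for $0\le k\le L$. This gives (b), and the sum in (c) is $O(\kappa^L(4/\kappa)^{2L})=O(\vartheta^2)$. ∎

To define $\Theta$, carry out this construction with $\Gamma^\infty$ and with all $p$ levels. Choose $\Theta$ in the span of the drivers and pins so that $(x_l\cdot\Theta)_l$ is the starting value of $R^*$. Lemma 3(a) gives $\|\Theta\|=O(1)$. On the active examples, this value differs from the starting value for $L$ levels by $O((4/\kappa)^L)=o(1)$.

**The list.** A *solve* of a batch $B$ consists of $p^7$ passes through $B$, one example at a time. A *cycle* solves the $6N$ batches of Lemma 4 in order. For each gadget in turn, we do the following.

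1. *Reset.* Make $p^{O(1)}$ passes through the shared examples.
2. *Load.* Take $p^7$ steps on the loader.
3. *Run* $\lfloor\eta/\vartheta^2\rfloor$ cycles.

The total length is $p^{O(1)}\vartheta^{-4-\gamma}\le M^{2+\gamma}$.

### C.2 The Network Follows the Loop

Since $\sigma'=1$ on $[-1,\infty)$ and $\Pr(\mathcal N(0,2)\ge-1)>0.76$, we have $m_i^\infty>0.76$ and $\mathbb E\|X_i\|^2>1.52$. Call a configuration *typical* if $(m,\Gamma)$ is within $c_0$ of $(m^\infty,\Gamma^\infty)$. The constant $c_0$ is so small that being within $2c_0$ implies $m_i\ge1/2$ and $\langle\|X_i\|^2\rangle\ge3/2$.

For a solve with driver $i$, define a vector $\Delta$ supported on $B$. A pin's entry is the sum of its coefficients $b$ in (9). The driver's entry $\Delta_i$ is the sum of $m_ib$, with $m_i$ evaluated at each step. Then $\theta$ moves by exactly $\sum_l\Delta_lx_l$. Let $\Delta_\circ$ be the entry of the level-one pin, and call $q=\|\Delta\|^2+\vartheta^8$ the *cost* of the solve.

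**Lemma 5 (One solve).** *Suppose a solve starts within $o(1)$ of a typical configuration, with $\|F_B\|=O(1)$. Then it ends with $\|F_B^+\|\le\vartheta^{10}$, and $\|\Delta\|=O(1)$. The pin residuals change by exactly the corresponding entries of $\mathcal G\Delta$. With $m,\Gamma$ evaluated at the start,*

$$z_r^+=z_r+\vartheta a_r\big(\Delta_iX_i(z_r)/m_i+\Delta_\circ e_{i1}\big)+O(\vartheta^2pq), \tag{10}$$

$$F_l^+=F_l+m_l(\mathcal G\Delta)_l+O(\vartheta pq)\qquad(l=1,2,3). \tag{11}$$

*Proof.* The examples of $B$ form a chain in which only neighbors have non-orthogonal directions. A pin step lowers its own $|F_l|$ by $3|b|$ and changes each of at most two neighbors by at most $|b|$. A driver step lowers its own $|F_l|$ by at least $\frac32|b|-O(\vartheta b^2)$ and changes its one neighbor by at most $|b|$. Each step thus lowers $\|F_B\|_1$ by at least $|b|/3$. Consequently $D:=\sum|b|\le3\sqrt p\,\|F_B\|$, and inductively the configuration moves by only $O(\vartheta\sqrt p)$.

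At the start of a pass, $\|F_B\|_1$ is at most $O(p^5)$ times the sum of $|b|$ over that pass, since $\omega\ge p^{-5}$. Each pass therefore contracts $\|F_B\|_1$ by $1-cp^{-5}$. The final residual is $O(\sqrt p\,e^{-cp^2})\le\vartheta^{10}$.

Taylor's formula gives (10) and (11) with $D^2$ in place of $pq$. Since $\mathcal G\succeq cI$, it follows that $\|\Delta\|=O(1)$. It also follows that $\|F_B\|=O(\|\Delta\|+\vartheta D^2+\vartheta^{10})$. Inserting this into the bound on $D$ and absorbing the quadratic term gives $D^2=O(pq)$. ∎

Let $R$ denote the vector of active residuals $F_l$, with driver entries divided by $m_l$. At the start of a cycle, define

$$E=\|R-R^*\|^2_{\mathcal G^{-1}},$$

using the current $m,\Gamma$ and the starting point of the loop. Call a configuration *balanced* if $|\langle a_r(\nabla\psi\cdot X)(z_r)\rangle|=O(\vartheta)$ for every basic field $X$ and every $\psi\in\{\sigma_i'(z\cdot x_i),\,X_i\cdot X_l\}$. Finally, put

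$$\mathcal V(\Delta)=\sum_i\Big(\frac{\Delta_i}{m_i}X_i+\sum_j\Delta_{i1j}\,e_{i1}\Big),\qquad W_i=2h_i^\infty\Big(\frac{X_i}{m_i^\infty}-\Gamma_{ii}^\infty e_{i1}\Big),$$

$$Z^*=\sum_{i<l}\big((\nabla W_l)W_i-(\nabla W_i)W_l\big).$$

**Lemma 6 (One cycle).** *Suppose a cycle starts at a typical, balanced configuration with $E\le1$. Let $Q$ be its total cost and put $\epsilon=\vartheta^2+p\sqrt\vartheta\,Q$. Mark final values by $+$. Then:*

*(a) $m$ and $\Gamma$ change by $O(\epsilon)$, and $E^++cQ\le E+O(\vartheta^2)$.*

*(b) $\sum\Delta=(\mathcal G^{-1}R)^+-\mathcal G^{-1}R+O(\epsilon)$. All partial sums of the $\Delta$ are $O(1)$.*

*(c) $z_r^+=z_r+\vartheta a_rV(z_r)+\vartheta^2Z(z_r)+O(\vartheta\epsilon)$. Here $V=\mathcal V(\sum\Delta)$, and $Z$ is a combination of the 36 fields $(\nabla X)X'$ with $X,X'$ basic. The coefficients of $V$ and of $Z-Z^*$ are $O(\sqrt E+\|m-m^\infty\|+\|\Gamma-\Gamma^\infty\|)+o(1)$.*

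*Proof.* Bars denote values at the start of the cycle. Within the cycle, we define $R,R^*,\mathcal G,\mathcal V$ using $\bar m,\bar\Gamma$. Steps 1–4 are proved by induction on the number of solves, with $Q$ the cost so far. The induction hypothesis bounds $R$, $Q$ and the partial sums of the $\Delta$ by constants. Lemma 5 extends these bounds over one more solve with larger constants. Step 4 restores the original constants, because the larger ones only multiply terms that are $o(1)$.

*Step 1: a stroke moves along one curve.* Fix a stroke with driver $i$. Let $z(0)$ be the configuration after its first solve, and let $z(\beta)$ solve

$$\frac{dz_r}{d\beta}=\vartheta a_r\Big(\frac{X_i(z_r)}{m_i(z)}-\Gamma_{ii}(z)e_{i1}\Big).$$

The right side has size and Lipschitz constant $O(\vartheta)$. In every later solve of the stroke, $|F_i|\le\vartheta^{10}$ both before and after. So (11) gives

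$$\Delta_\circ=-\Gamma_{ii}\Delta_i+O(\vartheta pq). \tag{12}$$

By (10), such a solve equals the flow for time $\Delta_i$, up to $O(\vartheta^2pq)$. Let $\beta=O(1)$ be the running sum of these $\Delta_i$. Pull the configuration back by the flow for time $-\beta$, which is $O(1)$-Lipschitz. The result changes by $O(\vartheta^2pq)$ per solve. Hence the current configuration is $z(\beta)+O(\vartheta^2pQ)$, however much $\beta$ oscillates.

*Step 2: the averages hardly change.* By Step 1 and (10), all configurations between solves, and those on the curves $z(\beta)$ for bounded $\beta$, have the form $\bar z_r+\vartheta a_rV'(\bar z_r)+O(\epsilon)$. Here $V'$ is a bounded combination of basic fields. Taylor's formula and balance give $m=\bar m+O(\epsilon)$ and $\Gamma=\bar\Gamma+O(\epsilon)$ at all of them.

*Step 3: the nonlinear part of the residual is a function of $\beta$.* Define a vector $\pi(z)$ supported on the drivers by

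$$\pi_i=\Gamma_{ii}-\bar\Gamma_{ii},\qquad\pi_l=m_l\Gamma_{li}/\bar m_l-\bar\Gamma_{li}\quad(l\ne i).$$

By (11) and (12), each solve after the first changes $R$ by $\mathcal G\Delta+\pi(z)\Delta_i+O(\vartheta pq)$. Put $\Psi(\beta)=\int_0^\beta\pi(z(u))\,du$. Then $\Psi,\Psi'=O(\epsilon)$ and $\Psi''=O(\vartheta)$. So $R-\Psi(\beta)$ changes by $\mathcal G\Delta$ plus an error $O(\vartheta pq+\vartheta^2pQ|\Delta_i|)$. By Cauchy-Schwarz and $N=O(\vartheta^{-3})$, these errors sum to

$$O\big(\vartheta pQ+\vartheta^2pQ\sqrt{NQ}\big)=O(\epsilon).$$

In the first solve we set $\Psi=0$, and $R$ changes by $\mathcal G\Delta+O(\epsilon)$. Resetting $\Psi$ to zero at the end of a stroke costs another $O(\epsilon)$.

*Step 4: tracking.* Let $\rho=R-\Psi(\beta)-R^*$ and $\xi=\Delta-\Delta^*$. Up to errors of total size $O(\epsilon)$, each solve changes $\rho$ by $\mathcal G\xi$. Apply (3). Since $\xi$ is supported on $B$,

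$$\rho^+\!\cdot\xi=(R_B^+-R_B^{*+})\cdot\xi-\Psi_i(\beta^+)\Delta_i+\Psi_i(\beta^+)\Delta_i^*.$$

The first term is at most $\frac14\xi^\top\mathcal G\xi+O(\vartheta^{20}+\|R_B^{*+}\|^2)$. Over a stroke, the second terms sum to $-\int_0^\beta\Psi_i+O(\epsilon Q)=O(\epsilon)$. The third terms sum to $O(\epsilon)$, because $\sum|\Delta_i^*|=O(1)$. By Lemma 4(c),

$$\|\rho\|^2_{\mathcal G^{-1}}+c\sum\|\xi\|^2\le E+O(\epsilon),\qquad Q\le2\sum\|\xi\|^2+O(\vartheta^2).$$

Since $p\sqrt\vartheta=o(1)$, we obtain

$$\|\rho\|^2_{\mathcal G^{-1}}+cQ\le E+O(\vartheta^2),\qquad\sum\xi=\mathcal G^{-1}(\rho-\bar\rho)+O(\epsilon)=O(\sqrt E)+o(1). \tag{13}$$

This closes the induction. At the end of the cycle, replacing $\bar m,\bar\Gamma$ by their new values changes $R,R^*,\mathcal G$ by $O(\epsilon)$. This proves (a). Summing the increments in Step 3 proves (b).

*Step 5: the motion of a neuron.* Split each stroke into its first solve and the rest, giving twelve moves. By Steps 1 and 2, move $j$ has the form

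$$z_r\mapsto z_r+\vartheta a_rV_j(z_r)+\tfrac12\vartheta^2\big((\nabla V_j)V_j\big)(z_r)+O(\vartheta\epsilon).$$

For a first solve, $V_j=\mathcal V(\Delta)$ with $\|\Delta\|\le\sqrt Q=O(\sqrt E+\vartheta)$, and the quadratic term is within the error. For the rest of a stroke, $V_j=\beta(X_i/\bar m_i-\bar\Gamma_{ii}e_{i1})$, where $\beta=\pm2h_i+O(\sqrt E)+o(1)$ by (13). Row $i$ of Step 3 gives $\sum\Delta_\circ=-\bar\Gamma_{ii}\beta+O(\epsilon)$ over these solves. Hence $\sum_jV_j=V+O(\epsilon)$.

Composing the moves gives the expansion in (c), with

$$Z=\tfrac12\sum_j(\nabla V_j)V_j+\sum_{j<j'}(\nabla V_{j'})V_j.$$

Up to the error stated in (c), the fields of the first solves are zero and the other six are $W_1,W_2,W_3,-W_1,-W_2,-W_3$. These sum to zero, and substituting them into $Z$ gives $Z^*$. ∎

**Initialization.** Write $z_r^0$ for the initial value of $z_r$, and use drifts generated by the 36 fields above. The following hold with probability $1-O(1/p)$.

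* The $\mathcal H$-component of every $w_r^0$ has norm at most $p$, by the Gaussian tail bound.
* Initially $\|\theta\|\le1/p$ and $|F_i|=O(1/p)$ for all drivers. This follows from Markov's inequality, because the expected sums of squares are $O(p/H^2)$.
* In every gadget, the initial $(m,\Gamma)$ is within $1/p$ of $(m^\infty,\Gamma^\infty)$.
* In every gadget, the supremum in Lemma 1 is at most $\vartheta$ for the points $z_r^0$ and each function $\nabla\psi\cdot X$ in the definition of balance. Each of these $O(p)$ events fails with probability $O(1/H)$.

**Lemma 7 (One gadget).** *On these events, if $\eta$ is small enough, the phase of each gadget ends at a typical configuration with $E\le1$, and uniformly in $r$,*

$$z_r=z_r^0+\eta Z^*(z_r^0)+O(\eta^{3/2})+o(1).$$

*Throughout the list, $\|\theta\|\le p^{O(1)}$.*

*Proof.* Earlier phases do not touch this gadget's own coordinates. The shared examples are linear, have label zero, and form a basis of the shared coordinates. Steps on them do not increase $\|\theta\|$. By Lemma 2 with $\Lambda=0$ and Lemma 3(b), a fixed power of $p$ passes reduces the shared part of $\theta$ to $o(1)$. Loading then adds $(1+o(1))(\Theta+g)$ to $\theta$, and $\vartheta a_r$ times this vector to $w_r$. By the choice of $\Theta$, the first cycle starts with $E=o(1)$ and $z_r=z_r^0+O(\vartheta)$.

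Index the cycles by $t$. We prove by induction that at the start of cycle $t$,

$$E_t\le1,\qquad\|z_r-\Phi_t(z_r^0)\|\le C_1\vartheta, \tag{14}$$

for a drift $\Phi_t$ of mass at most $\sqrt\eta$. For small $\eta$, (14) makes the configuration typical and balanced, so Lemma 6 applies. Sum Lemma 6(a) over the at most $\eta/\vartheta^2$ cycles up to and including $t$. This shows that $E_{t+1}$, the total cost, the sum of the $\epsilon$, and the distance of $(m,\Gamma)$ from $(m^\infty,\Gamma^\infty)$ are all $O(\eta)+o(1)$.

Let $U_t=\mathcal V(\mathcal G^{-1}R)$ at the start of cycle $t$. Its coefficients are bounded independently of $C_1$. Lemma 6(a,b) gives $V_t=U_{t+1}-U_t+O(\epsilon_t)$. Put $\tilde z_r=z_r-\vartheta a_rU_t(z_r)$. By Lemma 6(c),

$$\tilde z_r^+=\tilde z_r+\vartheta^2\tilde Z_t(\tilde z_r)+O(\vartheta\epsilon_t),\qquad\tilde Z_t=Z_t-(\nabla U_{t+1})V_t=Z^*+O(\sqrt\eta)+o(1).$$

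Set $\Phi_0=\mathrm{id}$ and $\Phi_{t+1}=(\mathrm{id}+\vartheta^2\tilde Z_t)\circ\Phi_t$. This drift has mass $O(\eta)\le\sqrt\eta$. Summing the errors gives

$$\|z_r^+-\Phi_{t+1}(z_r^0)\|\le\big(C'+O(\eta)+o(1)\big)\vartheta.$$

Here $C'$ accounts for loading and for the change of variables at the two ends, and does not depend on $C_1$. Taking $C_1=C'+1$ and then $\eta$ small proves (14).

Since $\Phi_t=\mathrm{id}+O(\eta)$, summing the increments $\vartheta^2\tilde Z_t$ gives the stated formula. Finally, Lemma 6(b) telescopes, so the cycles of a phase displace $\theta$ by $O(1)$ between solves. Within a solve the further displacement is $O(\sqrt p)$. There are $p$ phases, so $\|\theta\|\le p^{O(1)}$. ∎

**Lemma 8 (Direction of the drift).** *For standard Gaussian $z$, $\ \mu_0:=-\mathbb E[Z^*(z)\cdot e_{11}]>0$.*

*Proof.* Put $u_i=z\cdot x_i$ and $m=m_1^\infty=m_2^\infty$. Driver 3 is linear, so $\Gamma_{13}^\infty=\Gamma_{23}^\infty=1$ and $h^\infty=(1,-1,\Gamma_{12}^\infty)$. Only the terms $-(\nabla W_1)(W_2+W_3)$ of $Z^*$ have an $e_{11}$-component. Thus

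$$Z^*(z)\cdot e_{11}=-\frac4m\,\sigma''(u_1)\Big(\Gamma_{12}^\infty-\frac{\sigma'(u_2)}m\Big).$$

Given $z\cdot v$, the variables $u_1,u_2$ are independent and identically distributed. Jensen's inequality therefore gives $\Gamma_{12}^\infty\ge1$. Since $\sigma''$ is a probability density supported on $[-2,-1]$, it suffices to show $\mathbb E[\sigma'(u_2)\mid u_1]<m$ for $u_1\le-1$.

The function $\sigma'$ is a mixture of the indicators $1\{u>-\zeta\}$ with $\zeta\in[1,2]$. The conditional law of $u_2$ is $\mathcal N(u_1/2,3/2)$, and its unconditional law is $\mathcal N(0,2)$. The claim follows from $(\zeta-\frac12)/\sqrt{3/2}<\zeta/\sqrt2$ for $\zeta\in[1,2]$. ∎

### C.3 Formal Proof of Theorem 2

Item 1 is Lemma 3(c), and the length of the list was bounded in Section C.1.

*Small examples stay in the linear piece.* In each gadget, $z_r$ moves by $O(1)$. In the other coordinates of $\mathcal H$, only linear examples act, so $w_r$ moves by $\vartheta a_r$ times the displacement of $\theta$. This is $o(1)$. Thus the $\mathcal H$-component of $w_r$ has norm $O(p)$ throughout, and the preactivations of small examples are $O(p/H)=o(1)$. The process we analyzed is therefore the true one.

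*All neurons switch off.* Let $x$ be an original input. Its $\mathcal H$-component is $\bar e$. By Lemma 7, at the end of the list,

$$w_r\cdot x=w_r^0\cdot x+\frac\eta{\sqrt p}\sum_{\nu=1}^p\big(Z^*(z_r^0)\cdot e_{11}\big)^{(\nu)}+\big(O(\eta^{3/2})+o(1)\big)\sqrt p.$$

Fix $\eta$ so small that the term $O(\eta^{3/2})$ is at most $\mu_0\eta/8$. For each $r$, the summands are independent and bounded, with mean $-\mu_0$. Except with probability $2e^{-c\eta^2p}$, their sum is at most $-\mu_0p/2$ and $w_r^0\cdot x\le\mu_0\eta\sqrt p/8$. There are at most $M^2$ pairs $(r,x)$. For large $C_*$, with probability at least $1-1/M$, all of them satisfy

$$w_r\cdot x\le-\mu_0\eta\sqrt p/5\le-4.$$

*Training does not recover.* While these preactivations remain below $-2$, the original examples have zero gradient and have no effect on (1). Training then acts on the $O(p)$ extra examples alone.

At the end of the list, their residuals are at most $p^{O(1)}$, and their Gram matrix is at least $p^{-O(1)}I$ by Lemma 3(b). The latter bound persists, up to a factor $2$, as long as no neuron has moved a further distance $2p^{-C_2}$, for a suitable constant $C_2$. Until then, Lemma 2 applies with $T=0$, $P=p^{O(1)}$ and, by (4), $\Lambda=O(p/\sqrt M)$. Since $\tau\le M^{1/3}$, it bounds the total further motion of each neuron by $p^{O(1)}\tau/\sqrt M\le p^{O(1)}M^{-1/6}$. This is less than $p^{-C_2}$, and so is the length of one more step. By induction, the bounds hold for all time.

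Hence the weights converge, and the residuals of the extra examples tend to zero. At the limit, all preactivations on original inputs are at most $-3$. In a neighborhood of the limit, the network therefore equals $\sigma(-2)M^{-1/2}\sum_ra_r$ on every original input. The loss on the original data is locally constant and the loss on the extra examples is zero, so the limit is a local minimum. ∎
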